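# Aggregating Grammars with Polylogarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a probabilistic machine enumerates languages. We show that from the machine and an integer k ≥ 2 one can compute a list of k(log k)^{O(1)} grammars that includes a grammar for every language enumerated with probability at least 1/k. There are two consequences. First, enumeration obeys a coding theorem with logarithmic precision: for every recursively enumerable set A, the length I(A) of a shortest enumerating program and the negative logarithm H(A) of the enumeration probability satisfy I(A) ≤ H(A) + O(log H(A)). The best published bound has 2H(A) on the right. Second, a team of n learners, of which m > n/2 converge to at most b correct grammars, can be replaced by one learner that converges to at most k(log k)^{O(1)} correct grammars, where k = max(2, ⌈bm/(2m−n)⌉).

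## 1 Introduction

Jain and Sharma [7] asked when one machine can do the work of a team of language learners. They concentrated on *vacillatory* learners, which may alternate forever among a bounded number of correct grammars. Their cut-off of 5/6 for two grammars rests on a lemma that does not mention learning. Given a list of grammars, one can compute two grammars that between them cover every language represented by more than 2/5 of the list.

This lemma raises a general question. How many grammars are needed to cover every language represented by a fraction 1/k of a list? There may be k such languages. But grammars that agree for a long time can later separate, and an enumerated element cannot be withdrawn.

If the list is replaced by a probabilistic enumerator, the question becomes a problem of Solovay [10]: how much can randomness shorten the description of a recursively enumerable set? The known methods give about k² grammars. We show that k(log k)^{O(1)} suffice. This settles Solovay's problem with the logarithmic error term in which it is posed in [8]. It also shows that, at every fixed success ratio above 1/2, aggregation increases the vacillation bound by at most a polylogarithmic factor, whatever the size of the team.

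The proof is a strategy for a game in which grammars are tokens that must be reused. Random searches find reusable tokens efficiently, but they can be derandomized only over a bounded period. We therefore distribute the tokens among nested *banks*, on O(log k) levels. A bank sees a long stretch of local activity as a single loan to a smaller bank. It divides its own searches into groups of bounded size, so that almost every token is affected by few groups. Each level then costs a factor of only 1 + O(1/log k).

Section 2 gives the definitions. Section 3 states the results and proves them.

## 2 Preliminaries

### 2.1 Notation

A grammar is a program that enumerates a set of natural numbers. For a recursively enumerable set A, let I(A) be the length of a shortest input on which a fixed optimal machine enumerates A. Let 2^{−H(A)} be the probability that a fixed optimal probabilistic machine enumerates exactly A. The plain and prefix versions of I differ by a logarithmic term [8], so either may be used.

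### 2.2 Team Learning

A *text* for A lists exactly the elements of A, possibly with pauses. A machine **TxtFex**_b-identifies A if, on each text for A, all but finitely many of its outputs belong to some set of at most b grammars for A. A class is in **Team**^m_n**TxtFex**_b if there are n machines such that each member of the class is **TxtFex**_b-identified by at least m of them.

### 2.3 A Covering Game

Let Ω be a finite set or the space of infinite binary sequences, with the uniform measure. In the second case all subsets considered are clopen. In the game Γ(k), an adversary announces an infinite sequence of *requests*, which are subsets of measure at least 1/k.

A *range* is a nonempty subset of Ω that is updated during play. When S is requested, every range meeting S is replaced by its union with S. We write [x] for the current range of an object x. A request e starts with the requested set as its range. Two facts will be used repeatedly:

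- An inclusion between ranges persists.
- Two requests that share a point have nested ranges.

The player owns *tokens*, initially of range Ω. A token may be *moved to* a request e if its range contains [e], and its range then becomes [e]. The player must move a token to each request when it is announced. Moves to older requests only shrink ranges, so allowing them gives no extra power.

Write t(X) for the number of tokens whose ranges are contained in X. An *antichain* is a set A of tokens in which no member's range contains another's. We write [A] for the union of these ranges.

## 3 Results

### 3.1 Previously Known Results

Solovay [10] proved I(A) ≤ 3H(A) + O(log H(A)). Vereshchagin [11] obtained the constant 2 for finite sets. Shekhovtsov, Vereshchagin and Zakharov [8] extended this to all sets and left the optimal constant open. Ageev [1] showed that Martin's game, on which these bounds rest, requires quadratically many sets. The game Γ(k) is a relative of the cats and ants game discussed in [8].

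For teams, Theorem 8 of [7] shows that bm final grammars are necessary and sufficient when n = 2m−1.

### 3.2 Short Lists and Their Consequences

**Theorem 1.** *There is a constant C such that, for k ≥ 2, the player wins Γ(k) with O(k log^C k) tokens, by a strategy computable uniformly in k.*

The proof occupies Sections 3.3–3.8 and gives C = 551. We first derive the consequences. The next proof uses the delayed copies of [8].

**Theorem 2.** *From a probabilistic enumerator and k ≥ 2 one can compute O(k log^C k) grammars, among which is a grammar for each language enumerated with probability at least 1/k.*

*Proof.* Let E_s(ω) be the output after s steps on the random tape ω. Maintain sets D(ω), initially empty, and play Γ(2k). Each token enumerates a set.

At stage s, go through all subsets F of ⋃_ω E_s(ω). If

S = {ω : D(ω) ⊆ F ⊆ E_s(ω)}

has measure at least 1/(2k), request S. Let the token moved to S enumerate F, and set D(ω) = E_s(ω) for ω ∈ S. By induction, a token's set is contained in D(ω) for every ω in its range. So the set of the token just moved is exactly F.

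Let A have probability at least 1/k. Suppose that each tape producing A lies in only finitely many requests. By continuity of measure, there are a finite F ⊆ A and a stage s such that tapes of measure at least 1/(2k) satisfy D(ω) ⊆ F ⊆ E_s(ω) and lie in no later request. Stage s+1 contradicts this.

Hence some tape producing A lies in infinitely many requests, and the corresponding sets F increase to A. Some token is moved to infinitely many of these requests. That token enumerates A. ∎

**Theorem 3.** *For every recursively enumerable set A,*

I(A) ≤ H(A) + O(log(H(A)+2)).

*Proof.* Put l = ⌈H(A)⌉+1 and apply Theorem 2 to the optimal probabilistic machine with k = 2^l. Describe A by a self-delimiting code for l, followed by a position in the list. ∎

**Theorem 4.** *Let n/2 < m ≤ n, let b be a positive integer, and put k = max(2, ⌈bm/(2m−n)⌉). Then* **Team**^m_n**TxtFex**_b ⊆ **TxtFex**_c *for some c = O(k log^C k).*

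*Proof.* We follow the proof of Theorem 10 of [7]. Record the set of the last b distinct outputs of each machine. Select the m machines whose records have been unchanged longest, breaking ties in a fixed way. On a text for a language A learned by the team, the selection and its records converge.

Pad each selected record to length b. At least 2m−n of the resulting bm entries are grammars for A. Apply Theorem 2 to the enumerator that runs a random entry, and output the member of the new list that agrees with the text for longest, in the sense of BestGram in [7]. By Lemma 2 of [7], this output is eventually always correct. ∎

By the result quoted in Section 3.1, the dependence on k is optimal up to the polylogarithmic factor.

### 3.3 Reduction to a Finite Game

**Lemma 1.** *With 2k² tokens, the player can computably put k tokens on each request of Γ(k).*

*Proof.* Keep s(X) = 2k² Pr(X) − t(X) nonnegative for all X. The function s is submodular, and updating ranges does not decrease it.

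Suppose that fewer than k tokens have range equal to the current request S, and that no further token can be moved to S safely. Then for each token range properly containing S, some X ⊇ S with s(X) < 1 fails to contain that range. At most k of these ranges are minimal, because incomparable ranges come from disjoint requests. Intersect the corresponding sets X, taking Ω if there are none.

The resulting X has s(X) < k and contains no token range properly containing S. Therefore s(X∖S) < k − 2k + k = 0, a contradiction. Only finitely many sets X need to be inspected at each move. ∎

Regard these n = 2k² tokens as the points of a second game, whose requests are the k-element sets chosen in Lemma 1. A strategy for the second game gives one for Γ(k). Indeed, whenever a token's range in the second game contains a point z, its range in Γ(k) contains the range of z there.

With N ≤ n² tokens, the second game has at most T = 2^{n³} positions. If the adversary can force a win, it can do so within T requests. So it suffices to survive T requests, and a strategy for infinite play can then be found by finite search. From now on we consider only this finite game, and we assume that k is large.

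Let Λ = ⌈log n⌉, let s_j = (4/3)^j, and let J be least with s_J ≥ n. Put

η = Λ^{−10}, κ = η⁴, δ = η^{10}, φ = η^{21}, U = η^{−45}, ρ_j = (J+j)η^{−10}.

We use 2kUρ_J = O(kΛ^{551}) tokens.

### 3.4 Banks

As a bookkeeping device, place mass U/k of infinitely divisible *ants* on every point. Each ant has a position and a range containing that position. Its range may be shrunk, and its position may be changed within its range. For a given collection of ants, m(X) denotes the mass positioned in X.

**Definition 1.** A collection of tokens and ants is *ρ-balanced* if t(X) ≤ ρm(X) for every X, and |A| ≤ m([A]) for every antichain A.

**Definition 2.** A *bank* of level j, where 1 ≤ j ≤ J, has a fixed set of ants of mass m and owns ρ_j m tokens. Initially all of them have the range of its first *hub* h_0. It undergoes at most T renewals and any finite number of offers and returns, defined as follows.

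- **Offer.** At a request e, the bank is shown a set of its ants of mass at least ηU, none on loan, whose ranges contain [e]. Their ranges become [e]. The bank selects disjoint subsets, called *loans*, of integer masses. Each loan is at least a fraction δ²/2 of the offer, and together they are at least a quarter of it. For a loan of mass μ, the bank moves ρ_{j−1}μ tokens to e and gives them out.
- **Return.** The ants of a loan come back at positions in [e], each with the singleton of its position as range. They bring ρ_{j−1}μ tokens with ranges inside [e]. These tokens and ants are ρ_{j−1}/(1−3η)-balanced.
- **Renewal.** A request h_t with [h_t] ⊆ [h_{t−1}] becomes the next hub. A set of ants of mass Ω(m/Λ²), none on loan, whose ranges contain [h_t], is *renewed*. Their ranges become [h_t].

The bank regards an ant on loan as having range [e]. We require the following *lifetime condition*, with K = 2^{O(Λ²)}. Take any set of the bank's ants determined by their histories up to some moment. Counting each ant until its next renewal, the total mass with which they occur in later loans is at most K times their mass.

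**Proposition 1.** *A bank of level j can answer all offers, and be ρ_j-balanced whenever no loan is outstanding.*

We prove this in Sections 3.6–3.8. A bank will be opened from several loans, and the next lemma lets it repay them.

**Lemma 2.** *Let ρ ≥ 1. Suppose that ρm tokens and ants of mass m are ρ-balanced, and that every antichain has at most w = η²φ²m/2 members. Let μ_1, μ_2, … ≥ φm have sum m, with each ρμ_i an integer. Then the tokens can be divided into sets of sizes ρμ_i, and the measure m(·) into measures m_i(·) of totals μ_i, so that each part is ρ/(1−3η)-balanced.*

*Proof.* Choose an antichain A* maximizing |A| − ηφ·m([A]), and put Y = [A*]. Then m(Y) ≤ ηφm/2. We claim that every antichain A satisfies

|A| ≤ m([A]∩Y) + ηφ·m([A]∖Y).  (1)

Let A_1 consist of the members of A whose range lies inside the range of some member of A*, and let A_2 = A∖A_1. Let A′ consist of the members of A* whose range lies inside that of some member of A_2. Both (A*∖A′)∪A_2 and A_1∪A′ are antichains, and both unions are disjoint. The choice of A* gives |A_2| ≤ |A′| + ηφ·m([A]∖Y). Balance gives |A_1| + |A′| ≤ m([A]∩Y). This proves (1).

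By Hall's theorem, m(·) splits into *shares* of mass 1/ρ, one inside the range of each token. Call a token *special* if at least a fraction η of its share lies in Y. By Dilworth's theorem, the other tokens form at most w chains. In each chain, also call special the ⌈2ρ/(ηφ)⌉ tokens of smallest range, or all of them if there are fewer. At most ρφm tokens are special. Divide the tokens into sets of the required sizes, with all special tokens in the first set.

Outside Y, give part i the shares of its tokens multiplied by 1−2η, together with ηφ·m(·). Give all the mass in Y to part 1. These measures sum to at most m(·), and the i-th has total at most μ_i. Distribute the remainder so that the totals are exact.

Each token keeps at least a fraction 1−3η of its share, which gives the first balance condition. For part 1 the second condition follows from (1). An antichain A in another part meets |A| different chains. The shares of the special tokens of these chains put mass at least |A|/(ηφ) in [A]∖Y, and the part owns a fraction ηφ of that mass. ∎

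### 3.5 Organizing the Banks

We now deduce Theorem 1 from Proposition 1.

**Arenas.** The whole space is a permanent *arena* of level J. An arena of level j ≥ 1 is partitioned into arenas of level j−1, its *parts*, which are initially singletons. A request inside one part is passed down to that part. Otherwise the parts meeting the request end, together with all arenas inside them. Let X be their union.

- If |X| ≤ s_{j−1}, then X becomes a new part and the request is passed down to it.
- If |X| > s_{j−1}, then X is *reset* to new singleton parts.

Thus an arena of level j has at most s_j points, and no request crosses its boundary while it lasts. Every request starts new arenas of level 0 on its points.

**Hubs.** The life of an arena of level j is divided into *epochs*. At the start of an epoch, give each point z the range {z}. The epoch ends as soon as there is a request h of this epoch for which

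G = {z : z ∈ [h] and [z] ⊇ [h]}

has more than s_j/2 points. Then h is declared a hub of the arena. Successive sets G intersect, so the ranges of successive hubs are nested.

**Lemma 3.** *Start a range {z} at any moment. Before z has belonged to W = O(n³) further parts of the arena, a hub h is declared whose range is contained in this range, and z belongs to [h].*

*Proof.* Between two resets involving z, its part changes at most n times. Among any n+1 resets involving z after a given moment, one resets a set all of whose points have already been reset since that moment. This set contains z, has more than 3s_j/4 points, and is connected by requests made since that moment. Call such a period a *round*.

During a round, every range that contains z and has at most 3s_j/4 points grows. So in n rounds z reaches more than 3s_j/4 points through successive requests. By reversing time, z is also reached from that many points. Hence an epoch ends within any 2n rounds: take for h the last request containing z in the first n of them.

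After n rounds the given range has more than 3s_j/4 points. It therefore meets the set G of any epoch that starts later, and contains the range of that epoch's hub h. Such a hub is declared within 4n more rounds. After another n rounds, z has been reached from [h]. ∎

**Movement of ants.** Put σ = 1/(4J), p = σ/(16W) and u = U/k. Initially one bank of level J owns everything, and its first hub has range Ω. Every other bank belongs to an arena of its own level and is opened with ants lent by banks of higher levels. An ant's *current bank* is the bank of lowest level to which it belongs.

Ants are *working* unless they are set aside by one of the following rules, which apply in every arena of positive level.

1. When the arena starts, each point puts working ants of mass σu into its *slot*.
2. When a part starts, each of its points puts working ants of mass pu into a new *packet*. The packet takes the same fraction from every set of working ants on that point with a common history. Its range is the singleton of the point.
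3. When a hub h is declared, the unreserved contents of the slots of G receive range [h] and form a *pool*. The pool is cleaned as described below. For each packet whose range now contains a hub's range for the first time, we reserve an equal mass of clean ants from the pool. The pool, including these reservations, then refills the slots of G.
4. As soon as the point of such a packet belongs to [h], the packet receives range [h] and changes places with its reserved ants. Those ants become working.

These rules keep the mass on every point equal to u. By Lemma 3, a point has at most W packets per level, so at least half of its mass is working. Reservations in an arena of level j have total mass at most σus_j/16. So every pool has mass at least σus_j/4, and half of a pool suffices for the new reservations.

Ants set aside by rules 1 and 2 are *dirty*. Put g = 128/σ. While more than half of a pool is dirty, do one of the following.

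- Suppose that at least a quarter of the pool has a current bank of higher level. Each bank holding at least a fraction 1/(2Jg) of those ants is offered its portion at h. The resulting loans open a new bank of level j with first hub h. A loan of mass μ contributes ρ_jμ tokens, and any remaining tokens of the loan wait at h.
- Otherwise, renew at h the dirty ants of the pool that belong to the arena's bank having most of them.

The ants used in either step become clean. A new bank has mass at least σus_j/128, so an arena has at most g banks. The offers and renewals therefore have the sizes required by Definition 2.

**Closing an arena.** Arenas that end together are closed from the lowest level upward. The ants in the arena's slots and packets become working where they stand. Each bank of the arena is ρ_j-balanced by Proposition 1. Its tokens lie at requests of the arena, so an antichain has at most s_j/k ≤ 128m/(σU) ≤ η²φ²m/2 members. Each loan that opened it has mass at least φm.

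Apply Lemma 2, reposition the ants of the i-th loan according to m_i(·), and add the tokens that waited at h_0. This is a legal return. The repositioning is legal because, for the lending bank, these ants still have range [h_0].

**Serving a request.** After the arenas have been updated, the request carries working ants of mass at least U/2. They have at most Jg current banks. Offer the largest portion to its bank, and return the loans at once without changing any position. This moves a token to the request. Hubs and exchanges are processed afterwards.

**The lifetime condition.** Fix a bank of level j. For i < j, let K_i bound the average number of its loans in which an ant occurs during one arena of level i, counting loans for requests and for banks of level at most i. We may take K_0 = 1.

Whenever a new part starts, a fraction at least p of the ants that are still working goes into packets. An ant of our bank that is in a packet or slot of level i occurs in at most one further loan of our bank before that arena ends. So we may take K_i = (1+1/p)K_{i−1} + 1. An ant in a packet or slot of level j occurs in no loan until it is renewed. Hence K = (3/p)^J = 2^{O(Λ²)} suffices.

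This proves Theorem 1, given Proposition 1. ∎

### 3.6 Labels

A bank groups its searches by *labels*. The construction combines heavy paths [9] with the choice of the depth most divisible by two, which is used in prefix searching [2].

Take a complete binary tree of height B = n³+1, whose leaves from left to right are the hub indices. Each node v has two labels, in(v) and out(v), ordered as in a depth-first traversal. The *time* of a label is the last leaf entered at or before it.

For an interval I of positive integers, let top(I) be its member divisible by the highest power of two. Say that d′ *covers* d if |d−d′| is less than the highest power of two dividing d′. Then top(I) covers every member of I. Covering is transitive, because it is inclusion of dyadic intervals. Each depth is covered by O(log B) = O(Λ) depths.

Let ν be a leaf and Π the path from the root to ν. Suppose that we are given a measure of total at most 1 on the labels from in(0) to in(ν), in which each label has mass below δ². Each of these labels is either in(v) for some v on Π, or lies in a subtree whose root w is the left sibling of a node of Π. The *weight* of a node is the mass of the labels in its subtree. Assign a *target* to each label a as follows.

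**(A)** Suppose that a lies under such a node w of weight at least δ. Let x be the deepest ancestor of a's node, possibly that node itself, of weight at least δ. The target is out(v), where v is the ancestor at depth top([depth w, depth x]).

**(B)** For any other label, let d be the depth of its node if that node is on Π, and the depth of w otherwise. Divide [1,B] into at most 1+1/δ intervals, each receiving mass at most 3δ from these labels. If d lies in an interval with right end r, the target is in(v), where v is the node of Π at depth top([d,r]).

The target of a lies between a and in(ν). There are O(Λ/δ) targets: in case (A) they lie on at most 1/δ paths, with O(Λ) on each, and in case (B) each interval gives O(Λ).

**Lemma 4.** *Let P be a set of at most 2^ℓ leaves, where ℓ ≥ 1. Call a label listed if the subtree of its node contains a leaf of P. There are sets F(a) of labels, depending only on P, with the following properties.*

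*(a) If a′ ∈ F(a), then F(a′) ⊆ F(a).*

*(b) If a is listed, then |F(a)| = O(ℓ²Λ).*

*(c) Whenever ν ∈ P, the labels a whose targets lie outside F(a) have mass at most 4ℓδ.*

*Proof.* At each internal node, call the edge to the child with more leaves of P *heavy*, breaking ties arbitrarily, and call the other edge *light*. Let D(a) consist of the depth of a's node and the depths of the endpoints of the light edges above it. Let F(a) consist of the labels of those nodes that lie on a heavy path meeting the root path of a and whose depth covers a member of D(a).

Every light edge above such a node is also above a. Together with the transitivity of covering, this gives (a). A listed label has at most ℓ light edges above it, which gives (b).

For (c), note that Π has at most ℓ light edges. In case (A), the target is in F(a) unless a's node is strictly below x and all edges from the parent of w to the child of x toward a are heavy. Then the edge of Π into the sibling of w is light, so there are at most ℓ choices for w. Given w, the label a lies under the first node of weight below δ on the heavy path from w. These exceptions have mass at most ℓδ.

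In case (B), the target is in F(a) unless its interval contains the lower endpoint of a light edge of Π. These exceptions have mass at most 3ℓδ. ∎

### 3.7 Running a Bank

Fix a bank of level j and mass m. Put N = ρ_j m, ρ = ρ_{j−1} and ρ′ = (1+20η)ρ.

The bank keeps a *stock* of tokens at each hub, initially N tokens at h_0. It also builds a directed acyclic graph. Each node v has a mass μ(v), a label and a range. Edges carry mass, preserve labels, and lead from a range to one contained in it.

Each ant has a label and *rests* on at most one node. That node has the ant's label, and its range contains the ant's range. Initially every ant has label in(0) and rests nowhere. We also allow fictitious mass, called *ghost* mass, to rest on nodes. The mass of a node always equals the mass on its outgoing edges, plus the mass resting on it, plus the mass that has *departed* from it.

The *backward walk* goes from v to v′ with probability mass(v′→v)/μ(v), and *falls off* with the remaining probability. A *search* follows this walk and takes the first token it meets. A search from an ant starts at the ant's node, and falls off at once if there is none.

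When a search made for a loan falls off under label a, it takes a token from the latest nonempty stock whose index is at most the time of a. For the analysis we allow the stock at h_0 to become negative. We shall see that it does not.

**Offers.** Let ν be the largest index with [h_ν] ⊇ [e]. By induction, all labels in the offer are at most in(ν). Call a label *frequent* if it has at least a fraction δ² of the offer.

If the frequent labels make up half of the offer, each of them gives a *stationary* loan.

Otherwise the offer is *moving*. First *restart* the fraction η of the offer having the earliest labels. These ants leave ghosts of equal mass on their nodes, receive label in(ν), and rest nowhere. Next assign targets, by Section 3.6, to the remaining ants with infrequent labels, measuring mass as a fraction of the offer. Group by target those whose target differs from their label. Each group forming at least a fraction δ² of the offer gives a *moving* loan, whose ants take the target as their label.

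Loans are trimmed to integer mass before any of their ants is relabelled. Since there are only O(Λ/δ) targets, they meet the size requirements of Definition 2.

A loan of mass μ gets a new node v, with mass μ, range [e] and the loan's label. Its ants now rest on v. Its tokens are obtained as follows.

- For a stationary loan, add edges to v from the nodes on which its ants rested, with the corresponding masses. Make ρμ searches from v.
- For a moving loan, v has no incoming edges. Sort the ants by their former labels and cut them into slices of mass 1/ρ. Make one search from a random ant of each slice, using its former node and label. At the former nodes, a fraction ρ/ρ′ of the loan's mass departs, and the rest remains as ghost mass.

Every token found has range containing [e]. While the loan is outstanding, we count its tokens as sitting on v.

**Returns.** Let m(·) now describe the positions of the returned ants. Order the returned tokens by inclusion of ranges, breaking ties consistently. There is a flow that takes at most m(z) from each point z, enters at a token whose range contains z, proceeds through increasing ranges to v, and carries at least 1 through every token. This follows from Hoffman's circulation theorem [6]. Indeed, in any cut of finite capacity, the tokens whose lower bounds cross the cut form an antichain A, and the capacity is at least m([A]) ≥ |A|.

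Multiply this flow by η. By Hall's theorem, the unused mass suffices to send a further (1−4η)/ρ into each token from its range. Let this additional flow continue with the transition probabilities of the first flow, and send all remaining mass directly to v.

Make each token a node with the token's range and the loan's label. Reverse the flow to obtain the new edges, and let each ant rest where its flow enters. All backward walks from the new nodes lead to v.

Let q_y(x) be the probability that the backward walk from x visits y. It does not change as the graph grows. Define the *load* of y by

λ(y) = Σ q_y(x),

where the sum has one term for each token sitting on a node x. By construction, each new node y satisfies

μ(y) ≥ η + (1−4η)λ(y)/ρ.  (2)

**Renewals.** At h_t, the renewed ants leave ghosts of equal mass, receive label in(t), and rest nowhere. Then all ghost mass on nodes whose range contains [h_t] departs. Cut this mass into pieces of mass x ≤ 1/ρ′, each on a single node. With probability ρ′x, a piece starts a *release search*. If the search meets a token, that token joins the stock at h_t. If it falls off, nothing happens.

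**Discards.** We say that mass x on a node v contributes xq_y(v) *through* y. For a node y holding a returned token, let d_a(y) be the mass through y that has departed in moving loans with new label a. Put

γ(y) = Σ_a min(κ, d_a(y)/μ(y)),  ε(y) = max(0, γ(y)/η² − 1).

Each label has a counter, to which all increases of ε at its nodes are added. After an offer, while a counter is at least 1, subtract 1 from it and *discard* the token of that label with the largest positive ε, if there is one. A discarded token leaves the graph and keeps its range. It joins the stock at the first later hub whose range it contains.

**Fixing the random choices.** A search for a loan is *governed* by the loan's label. A release search is governed by the label of its node. For a search and a node y holding a returned token, let q be q_y(x) if the search takes a token from the node x, and 0 otherwise. Let q̄ be the mean of q_y at the start of the search, counting 0 if it starts at no node. Since the search cannot pass y, the mean of q is q̄. Thus the factor

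(1−ηq)/(1−ηq̄)

has mean 1. For each y, a label keeps the product of these factors over the searches it governs.

A label also keeps products over its release pieces. A piece of probability r contributes the factor (1+η)/(1+ηr) if its search starts, and 1/(1+ηr) if not. One such product is begun initially, and another whenever the sum of these probabilities passes an integer.

Choose the outcome of each search so that the sum of the governing label's products does not increase.

An ant in a loan with label a has not been renewed since the hub whose index is the time of a. By the lifetime condition, these loans have total mass at most Km. Hence a label has at most Q = O(KmN) nodes and at most Q nontrivial products. Each product starts at 1, so it never exceeds Q. Note that ln Q = O(Λ²).

### 3.8 Proof of Proposition 1

We argue by induction on the operations, so the bank had at most N tokens in use before the current one. Write r(y) for the resting mass through y, including ghost mass. Then μ(y) − r(y) is the departed mass through y.

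**Lemma 5.** *Between operations, every node y on which a token sits satisfies λ(y) ≤ ρ′r(y) and r(y) ≥ η².*

*Proof.* This is clear for the node of an outstanding loan, so let y hold a returned token.

Discarding is the greedy strategy in a cup game [4]. Within a label, the sum of the i largest values of ε is at most the counter plus i(1 + Σ_{i<l≤Q} 1/l). Increases preserve this bound. After a discard, the i largest values sum to at most i/(i+1) times the former sum of the i+1 largest, which also preserves it. Therefore ε(y) ≤ 2 + ln Q, and so γ(y) ≤ η.

Put ψ(x) = −ln(1−ηx), so that ηx ≤ ψ(x) ≤ η(1+η)x on [0,1]. Consider the sum of ψ(q_y(x)) over the tokens sitting on nodes x.

- A stationary search changes this sum by the logarithm of its factor.
- A moving or release search does not increase the sum. Its change is also at most the logarithm of its factor minus ηq̄.
- A return leaves the sum unchanged, and a discard does not increase it.

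For a moving loan or a release piece, the values q̄ add up to ρ′ times the mass that departs through y.

Use the product bound for the label of y and for the at most 1/κ labels a with d_a(y) ≥ κμ(y). The other labels account for departed mass at most γ(y)μ(y) ≤ ημ(y). With (2), we get

λ(y) ≤ (1+η)ρμ(y)/(1−4η) + (1+1/κ)(ln Q)/η − ρ′(μ(y) − r(y) − ημ(y)).

Since μ(y) ≥ η, the middle term is at most ηρμ(y). Hence λ(y) ≤ ρ′r(y) − 11ηρμ(y), and both claims follow. ∎

**Lemma 6.** *Let Y be a set of nodes and β a measure on the nodes. If λ(y) ≤ ∫q_y dβ for all y ∈ Y, then the number of tokens on Y is at most the total mass of β.*

*Proof.* Let π(y) be the probability that the walk from y meets no other node of Y. For every node x we have Σ_{y∈Y} q_y(x)π(y) ≤ 1, with equality if x ∈ Y. So the number of tokens on Y is at most Σ π(y)λ(y), which is at most the mass of β. ∎

In particular, a set of nodes closed under successors carries at most ρ′ times its resting mass in tokens.

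We next bound the waste in two settings.

**Setting I.** At some moment, let 𝒵 be a family of sets that is closed under subsets and contains no hub's range. The *relevant* ants, nodes and offers are those whose ranges now belong to 𝒵. Let m_* be the mass of the relevant ants.

**Setting II.** Fix a hub h_t, and call a label, ant or node *old* if the time of its label is at most t. Consider the period after h_t. The relevant ants and nodes are the old ones. The relevant offers are those that put an old ant into a moving loan. Let m_* = m.

**Lemma 7.** *There is f = O(Λ⁵) such that, in either setting:*

*(a) relevant ants enter the moving loans of relevant offers with total mass O(fm_*);*

*(b) restarts in relevant offers that leave the ant relevant have total mass O(ηfm_*);*

*(c) at most ηρm_* tokens are discarded from relevant nodes, counting in Setting II only discards after h_t.*

*Proof.* In Setting I, an ant that has reached a relevant node or offer is not renewed afterwards. Every node has mass at least η. So the lifetime condition bounds the number of loans having a relevant node by (K+1)m/η.

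In Setting II, consider a relevant offer with ν > t. The ants it restarts precede an old ant, so they are old, and the restart makes them cease to be old. These offers therefore have total mass V_2 ≤ m/η. Loans with old labels have total mass at most Km. In Setting I put V_2 = 0. In both settings let V_1 be the total mass of the other relevant moving offers.

We can thus choose a set P of 2^{O(Λ²)} leaves that contains the leaf ν of every relevant offer, lists every label assigned in such an offer, and lists the label of every relevant node that holds a token during the period. Lemma 4 gives sets F(a) of size at most f = O(Λ⁵) for listed a.

Call a move of a relevant ant from a listed label a *bad* if it occurs in a relevant offer and its target is outside F(a). The bad moves have mass

β_0 = O(δΛ²)(V_1+V_2).

An ant moves from an unlisted label at most once. Moves strictly increase labels, so Lemma 4(a) allows at most f other moves in succession between restarts and bad moves. The mass M in (a) therefore satisfies

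V_1/4 ≤ M ≤ (f+1)(2m_* + β_0 + ηV_1).

It follows that M and V_1 are O(fm_*), which proves (a) and (b). It also follows that β_0 = O(δΛ²m_*/η).

*Mark* a relevant node y if, while it holds its token, bad moves cause mass at least κμ(y) through y to depart. Number the relevant moving offers consecutively. The offers just before which y holds its token form an interval I_y. Group the marked nodes by top(I_y).

The nodes of one group hold their tokens simultaneously. By Lemmas 5 and 6, their number is at most ρ′/κ times the bad mass in the offers covered by that index. Each offer is covered by O(Λ²) indices. Hence the number of marked nodes is

O(Λ²ρβ_0/κ) ≤ η⁴ρm_*.

At an unmarked relevant node, γ grows during the period by at most (f+1)κ < η². In Setting I, this means that only marked nodes suffer discards, which proves (c).

In Setting II, the value ε grows by at most η^{−2} at a marked node. At an unmarked node it can grow only if the node already held its token at h_t, and then by at most (f+1)η². So the total growth is O(fη²ρm).

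The discards exceed this growth by at most one per label involved. By Lemma 5, a label holding a token has resting mass at least η². The ghost mass present just after h_t is O(ηfm), by (a) and (b) in Setting I, applied to the sets not containing [h_t]. Together with (a) and (b) in Setting II, this shows that only O(fm/η²) old labels hold a token after h_t. This proves (c). ∎

**Accounting at a hub.** Let C_t be the number of tokens taken from stocks under labels of time at most t, minus the number deposited at h_1, …, h_t. Call labels old as in Setting II. Since moves only increase labels, C_t is the sum of four quantities:

1. the number of tokens now on old nodes;
2. the number of searches from old ants for moving loans whose labels are not old;
3. the number of tokens released from old nodes after h_t;
4. the number of tokens discarded from old nodes and not deposited at h_1, …, h_t.

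Just after h_t, ghosts and undeposited discards occur only at nodes whose ranges do not contain [h_t]. Lemma 7 in both settings therefore bounds item 4 by 2ηρm.

Let E be the mass that has left the old labels since h_t, either in release pieces or as the departing fraction ρ/ρ′ of a loan whose label is not old. Consider the sum of E, the mass of old ants and the old ghost mass. It starts at m + O(ηfm). It increases only through restarts to old labels and through the ghost fraction of moves between old labels. By Lemma 7, it is always at most m + O(ηfm).

Because the slices are sorted, item 2 is at most ρ′ times its part of E, plus one for each of at most m/η loans. The release products bound item 3 by (1+η)ρ′ times its part of E, plus O((ln Q)/η) for each of O(fm/η²) labels. So items 2 and 3 together are at most ρ′E + O(ηρm).

For a set X, let O_t(X) be the number of tokens on old nodes whose ranges are not contained in X. Let o_t(X) be the mass of old ants positioned outside X. Applying Lemmas 5 and 6 to the remaining old nodes gives

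C_t − O_t(X) ≤ ρ′(m − o_t(X)) + O(ηfρm).  (3)

**The stocks suffice.** Given τ, choose t ≥ τ as large as possible such that the stocks at h_{τ+1}, …, h_t are empty. A stock receives tokens only when its hub is declared. So the stock at h_{t+1}, if there is one, has never been empty, and no search under a label of time greater than t has taken a token from an earlier stock. Consequently,

the stocks at h_0, …, h_τ hold N − C_t tokens.  (4)

With X = Ω, inequality (3) gives C_t ≤ (1+O(ηf))ρm ≤ N for every t. By (4) with τ = 0, the stock at h_0 is never negative. Thus every offer is answered.

**The first balance condition.** Suppose that no loan is outstanding, and let X be any set. If X contains [h_0], then t(X) = N = ρ_j m(X).

If X contains no hub's range, apply Setting I to the subsets of X. The relevant nodes have resting mass at most (1+O(ηf))m(X). Lemmas 5–7 give t(X) ≤ (1+O(ηf))ρm(X).

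Otherwise let h_{τ+1} be the first hub whose range lies in X, and take t as in (4). Then t(X) ≤ C_t − O_t(X). Every ant outside X is old, so (3) gives

t(X) ≤ ρ′m(X) + O(ηfρm).

The ants renewed at h_{τ+1} lie in X, so m = O(Λ²m(X)). Thus in both of the last two cases

t(X) ≤ (1+O(Λ^{−3}))ρm(X) ≤ ρ_j m(X),

because ρ_j/ρ ≥ 1 + 1/(2J).

**The second balance condition.** Give each ant an itinerary. It consists of h_0, the hubs at which the ant was renewed, and, for each of its returns, a path from the loan's node to the ant's position. Choose these paths according to the reversed, unscaled flow from Hoffman's theorem, sending any mass not used by that flow directly to its position.

Ranges decrease along an itinerary, and all of them contain the ant's present position. Every token, whether on a node, discarded or in stock, has a range that occurs on the itineraries of ants of mass at least 1. For the members of an antichain A, these sets of ants are disjoint. Hence |A| ≤ m([A]).

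This completes the proofs of Proposition 1 and Theorem 1. ∎

## 4 Conclusion

The table compares the results with the earlier bounds. Here k has the meaning given in Theorems 2 and 4.

| Problem | Earlier bound | This paper |
|---|---|---|
| Grammars covering all languages of probability at least 1/k | about k² [8, 11] | k(log k)^{O(1)} |
| Enumeration complexity I(A) | 2H(A) + O(log H(A)) [8] | H(A) + O(log H(A)) |
| Final grammars after aggregating a majority team | bm, by the simulation in [7] | k(log k)^{O(1)} |

We have not tried to optimize the exponent of the logarithm, and the strategy is computable but not efficient. The argument does not determine the exact order of the optimal list length.

## References

[1] M. Ageev. Martin's game: a lower bound for the number of sets. *Theoretical Computer Science*, 289, 2002.

[2] D. Belazzougui, P. Boldi, R. Pagh and S. Vigna. Monotone minimal perfect hashing: searching a sorted table with O(1) accesses. In *Proceedings of SODA*, 2009.

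[3] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28, 1999.

[4] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proceedings of STOC*, 1987.

[5] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51, 1950.

[6] A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. In *Proceedings of Symposia in Applied Mathematics*, 10, 1960.

[7] S. Jain and A. Sharma. On aggregating teams of learning machines. *Theoretical Computer Science*, 137:85–108, 1995. Numbering follows SCS&E Report 9405, University of New South Wales, 1994.

[8] A. Shekhovtsov, N. Vereshchagin and G. Zakharov. Enumerating complexity revisited. arXiv:2312.04187.

[9] D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

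[10] R. M. Solovay. On random r.e. sets. In *Non-Classical Logics, Model Theory and Computability*. North-Holland, 1977.

[11] N. K. Vereshchagin. Kolmogorov complexity of enumerating finite sets. *Information Processing Letters*, 103:34–39, 2007.
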